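# Universal Prediction by Model Order Weighting: A Proof Without Concavity

Claude

*Autonomous unpublished manuscript*

*Abstract*—Singer and Feder showed that a performance-weighted average of $M$ sequential linear predictors has accumulated squared error within $8A^2\ln(M)$ of the best of them, on every sequence bounded by $A$. Their proof and the shorter textbook proof both show that a Gaussian function is concave on an interval and then apply Jensen's inequality. We prove the same theorem, for the same predictor and with the same constant, without either step. The only analysis required is to read the sign of one factored first derivative. The argument also works under a weaker hypothesis, which allows errors outside the interval of concavity.

*Index Terms*—Exponential weighting, individual sequences, linear prediction, model order, prediction with expert advice, universal methods.

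## I. INTRODUCTION

The order of a linear predictor must be large enough to represent the signal, yet small enough for the coefficients to be learned from the available data. Criteria such as those of Akaike [1] and Rissanen [2] resolve this conflict by selecting one order. Singer and Feder [3] proposed instead to run the recursive least squares (RLS) predictors of orders $1,\dots,M$ together and to average their outputs.

Let $\hat x_k[t]$ be the $k$th prediction of the sample $x[t]$, and for any predictor $\hat x$ write

$$l_n(x,\hat x)=\sum_{t=1}^n (x[t]-\hat x[t])^2,\qquad l_0(x,\hat x)=0 .$$

For a parameter $c>0$, the universal predictor of [3] is

$$\hat x_u[t]=\sum_{k=1}^M\mu_k[t]\,\hat x_k[t],\qquad 
\mu_k[t]=\frac{\exp\left(-\frac{1}{2c}l_{t-1}(x,\hat x_k)\right)}{\sum_{j=1}^M\exp\left(-\frac{1}{2c}l_{t-1}(x,\hat x_j)\right)} . \tag{1}$$

The main theorem of [3] bounds the excess loss of (1) over the best order by $8A^2\ln(M)$, where $A$ bounds the signal and $c=4A^2$. As in the proof given there, the RLS outputs are clipped to the range of the signal before they are averaged.

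In this paper, we give a more elementary proof of that theorem. The simplification lies in the tools required. The shortest earlier proof known to us uses a second derivative, the second-derivative criterion for concavity, and Jensen's inequality. If the last two are quoted, it is about as short as ours. Our proof replaces all three by a single first derivative and quotes no inequality.

Section II recalls the standard argument and the earlier ideas on which we draw. Section III contains the theorem and its proof and can be read without Section II. Section IV discusses clipping and the choice of $c$, Section V gives two examples, and Section VI concludes.

## II. AN OVERVIEW OF EARLIER PROOFS

Constant bounds on the excess squared error go back to Vovk's aggregating algorithm [4]. That algorithm attains a smaller constant, but its output is not the weighted average (1), so its guarantee does not imply the theorem considered here.

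The weighted average was analyzed in [3], through two probability assignments to the data, and by Kivinen and Warmuth [5] for a general class of losses. In its streamlined form [6, Sec. 3.3], [7], the argument runs as follows. The function $f(z)=\exp(-z^2/2c)$ has $f''(z)=(z^2-c)f(z)/c^2$ and is therefore concave for $z^2\le c$. Suppose that

$$(x[t]-\hat x_k[t])^2\le c\quad\text{for all } k \text{ and } t, \tag{2}$$

and let $S_t=\sum_k\exp(-l_t(x,\hat x_k)/2c)$. Jensen's inequality gives

$$\frac{S_t}{S_{t-1}}=\sum_k\mu_k[t]\,f(x[t]-\hat x_k[t])\le f(x[t]-\hat x_u[t]).$$

One then multiplies over $t$, bounds $S_n$ below by its largest term, and takes logarithms.

Several parts of our proof are borrowed. Following the sum of the exponentiated excess losses is the potential method of [6], also used by Vovk [8]. Bounding each term of such a sum by a linear expression, so that the linear parts cancel, is the technique of Gaillard, Stoltz, and van Erven [9] and of Koolen and van Erven [10]. They treat other predictors and build on the inequality

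$$e^{y-y^2}\le 1+y,\qquad y\ge -1/2, \tag{3}$$

of Cesa-Bianchi, Mansour, and Stoltz [11]. The linear bound that we use says that $f$ lies below a tangent line. Such bounds underlie a usual proof of Jensen's inequality, and Hazan, Agarwal, and Kale [12] deduce them from concavity. Finally, Høgsgaard, Rebeschini, and Wegel [13, Lemma 2] use a related first-derivative argument to prove a different, leave-one-out inequality for exponential weights.

Our contribution is to obtain the tangent bound directly, from the factorization (6) below, and to note the weaker hypothesis (8) that results. We are not aware of an earlier analysis of (1) that does so.

## III. MAIN RESULTS

The theorem uses no property of the individual predictors other than their range. Taking them to be the clipped RLS predictors gives [3, Theorem 1].

*Theorem 1:* Let $A>0$, and let $x[t]$ and $\hat x_1[t],\dots,\hat x_M[t]$ be arbitrary sequences in $[-A,A]$. Then, for every $n\ge1$, the predictor (1) with $c=4A^2$ satisfies

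$$\frac1n\, l_n(x,\hat x_u)\le\min_k\frac1n\, l_n(x,\hat x_k)+\frac{8A^2}{n}\ln(M).$$

*Corollary 1:* If each $\hat x_k[t]$ is obtained by clipping a real-valued prediction $\tilde x_k[t]$ to $[-A,A]$, then

$$\frac1n\, l_n(x,\hat x_u)\le\min_k\frac1n\, l_n(x,\tilde x_k)+\frac{8A^2}{n}\ln(M).$$

The corollary holds because clipping never moves a prediction away from $x[t]$. Thus, the mixture also competes with the unmodified RLS predictors. The further comparison with batch predictors in [3] adds a separate bound on RLS from [14], which we do not revisit.

The idea of the proof is to attach to each predictor a positive number that grows exponentially with its lead over the mixture. After each sample, we multiply these numbers by factors of at least one, chosen so that their sum returns exactly to its previous value. The sum therefore cannot have increased.

*Proof of the Theorem:* Dividing all samples and predictions by $\sqrt c=2A$ and replacing $c$ by $1$ leaves the weights unchanged and divides every loss by $4A^2$. We may thus assume that $c=1$ and that all errors lie in $[-1,1]$. The claim is then that

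$$W_k[t]\triangleq\exp\left(\frac{l_t(x,\hat x_u)-l_t(x,\hat x_k)}{2}\right)$$

satisfies $W_k[n]\le M$ for every $k$.

Fix $t\ge1$, and denote the errors by $z_k=x[t]-\hat x_k[t]$ and $v=x[t]-\hat x_u[t]$. By (1), $v$ is the average of the $z_k$ with weights proportional to $W_k[t-1]$, so

$$\sum_k W_k[t-1]\,(v-z_k)=0. \tag{4}$$

The function

$$g(z)\triangleq\bigl(1+v(v-z)\bigr)\,e^{(z^2-v^2)/2} \tag{5}$$

has derivative

$$g'(z)=(z-v)(1-vz)\,e^{(z^2-v^2)/2}. \tag{6}$$

On $[-1,1]$ we have $1-vz\ge0$, so $g$ decreases up to $v$ and increases after it. Hence $g(z_k)\ge g(v)=1$. Since $W_k[t]=W_k[t-1]\,e^{(v^2-z_k^2)/2}$, it follows from (4) that

$$\sum_k W_k[t]\le\sum_k W_k[t]\,g(z_k)=\sum_k W_k[t-1]\bigl(1+v(v-z_k)\bigr)=\sum_k W_k[t-1]. \tag{7}$$

The sum starts at $M$ and its terms are positive, so $W_k[n]\le M$. ∎

The known inequality (3) cannot simply be substituted for (6). With $y=v(v-z)$, the bound $g(z)\ge1$ reads $e^{y-(v-z)^2/2}\le 1+y$. Deducing this from (3) by comparing exponents requires $v^2\le1/2$, which would double both $c$ and the constant in the theorem.

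The proof also accommodates positive prior weights $w_k$ that sum to one. If the $k$th exponential in (1) and the number $W_k[t]$ are both multiplied by $w_k$, then (4) and (7) are unchanged and the sum starts at $1$. The excess loss over the $k$th predictor is then at most $8A^2\ln(1/w_k)$.

## IV. ALGORITHMIC ISSUES

An implementation may average the clipped predictions $\hat x_k[t]$ while computing the weights from the unclipped losses $l_{t-1}(x,\tilde x_k)$. Corollary 1 holds for this version as well. Define $W_k[t]$ with the unclipped losses, and let $z_k$ remain the clipped error. Then (4) still holds, and $W_k[t]\le W_k[t-1]\,e^{(v^2-z_k^2)/2}$. The first equality in (7) becomes "$\le$", and the conclusion follows as before.

A second issue is how small $c$ may be. The concavity condition (2) asks that $c$ bound the square of every predictor's error. By (6), it is enough to bound the product of that error with the error of the mixture.

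*Theorem 2:* Let $c>0$, and let the samples and predictions be arbitrary real numbers. If the predictor (1) satisfies

$$(x[t]-\hat x_u[t])\,(x[t]-\hat x_k[t])\le c\quad\text{for all } k \text{ and all } t\le n, \tag{8}$$

then $l_n(x,\hat x_u)\le\min_k l_n(x,\hat x_k)+2c\ln(M)$.

*Proof:* Rescale so that $c=1$, and use the notation of the previous proof. Condition (8) says that $vz_k\le1$ for all $k$. Averaging with the weights $\mu_k[t]$ gives $v^2\le1$. The affine function $1-vz$ is thus nonnegative at $z=v$ and at $z=z_k$, and hence between them. By (6), $g(z_k)\ge g(v)=1$. Therefore (7) holds, and $W_k[n]\le M$. ∎

Condition (2) implies (8), because the error of the mixture is an average of the individual errors. Condition (8), however, places no restriction on an error whose sign is opposite to that of the mixture. Since it involves $\hat x_u$, it is in general a condition to be checked as the algorithm runs, and we claim no improvement of the worst-case constant.

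## V. EXAMPLES

The first example shows that the proof applies where the concavity argument does not. Let $M\ge2$ and $x[t]=0$ for all $t$. Suppose that the first predictor always outputs $1$ and that the others always output $0$. Then $\mu_1[t]\le1/M$, and the product in (8) equals $\mu_1[t]$ for $k=1$ and zero otherwise. Theorem 2 therefore applies with $c=1/M$ for every $n$, whereas (2) requires $c\ge1$.

The second example shows that the clipping used in [3] and here cannot be omitted. Let $A=1$, $M=2$, $x[t]=0$ for $t\le0$, and

$$(x[1],\dots,x[5])=\left(\tfrac1{24},\,0,\,\tfrac12,\,0,\,0\right).$$

At each time, use the least-squares coefficients for the past data, taking those of minimum norm when they are not unique. The first-order predictor always outputs $0$, since all products of consecutive samples vanish. The second-order coefficients are $(0,0)$ when predicting $x[1],x[2],x[3]$ and $(0,12)$ when predicting $x[4],x[5]$. The second-order outputs are therefore $0,0,0,0,6$. The two weights are still equal at $t=5$, so without clipping $\hat x_u[5]=3$. The excess loss over the first-order predictor is then $9$, which exceeds $8\ln(2)$.

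## VI. CONCLUDING REMARKS

The bound of Singer and Feder follows from the identity (4), which restates the definition of a weighted average, and the sign of the derivative (6). The proof keeps their predictor and their constant, and it needs no probability assignment, concavity, or Jensen's inequality. It also shows that $c$ need only bound the product of the mixture's error with each individual error.
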